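\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\my}{\mathbf{y}}
\newcommand{\mg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ophi}{\overline{\phi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
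\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{\intercal}

\begin{document}

\title{Escape Times and the Limits of Network Independence for Distributed
Stochastic Gradient Descent over Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether distributed stochastic gradient descent (DSGD) leaves local
minima at the same exponential rate as centralized stochastic gradient descent
(SGD), and whether it prefers the same minimum in the long run. The $n$ cost
functions are smooth and dissipative but need not be convex. The gradient noise
is additive and Gaussian, and the symmetric mixing matrices are i.i.d., as when
links fail independently. For a fixed network and a vanishing stepsize, we
determine the escape exponent exactly: it is the least cost of a scenario in
which the network splits into clusters and merges again. With a constant
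stepsize, it equals the centralized exponent if an expansion constant of the
network exceeds a threshold that does not depend on $n$. For identical costs
with negative curvature on the centralized escape path, it is strictly smaller
below a second such threshold. For identical costs with two stable minimizers
and independent link failures, the centralized exponent $\Theta(n)$ drops to
$\Theta(n^{1-1/d})$ on grids of dimension $d\ge2$ and to $\Theta(\ln n)$ on
rings. For scalar problems on rings we find the leading constant. It yields a
double-well cost, shared by all agents, on which SGD settles at the global
minimizer while, for any fixed failure probability, DSGD on every sufficiently
long ring settles at the other minimizer.
\end{abstract}

\section{Introduction}

Consider $n$ agents, indexed by $\cN=\{1,\ldots,n\}$, that cooperate over a
network to solve
\begin{equation}\label{eq:problem}
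\min_{x\in\R^p} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The functions $f_i$ are smooth and may be nonconvex. Agent $i$ keeps an estimate
$x_i(k)$ and can query only its own function, through noisy gradients of the
following form.

\begin{assumption}\label{asp:noise}
At iteration $k$, agent $i$ observes
$g_i(k)=\nabla f_i(x_i(k))+\sigma\xi_i(k)$, where $\sigma>0$ and the
$\xi_i(k)$ are independent standard Gaussian vectors in $\R^p$.
\end{assumption}

A main argument for solving \eqref{eq:problem} by distributed stochastic gradient
descent (DSGD) is \emph{asymptotic network independence}: once the stepsize is
small, DSGD performs like centralized stochastic gradient descent (SGD) with $n$
gradients per iteration. Pu, Olshevsky and Paschalidis \cite{pu2022} made this
quantitative for strongly convex costs and a fixed mixing matrix with spectral
gap $1-\rho_w$. They proved that the mean-square error reaches the centralized
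rate after $\mathcal{O}(n/(1-\rho_w)^2)$ iterations, and that this transient time
is sharp. They named nonconvex objectives as a next step
\cite{pu2022,pu2020survey}.

For a nonconvex $f$, the rate of convergence near a minimizer is only part of the
comparison. One also wants to know how long the method stays near that minimizer,
and which minimizer it eventually prefers. For SGD with a small constant stepsize
$\alpha$ the answers are classical. Crossing a barrier of height $b$ takes about
$\exp(2nb/(\sigma^2\alpha))$ iterations, and the long-run distribution
concentrates at the global minimum. Network independence would say that DSGD has
the same exponent and the same preference.

We show that over random networks both statements can fail, even when all agents
have the same cost function. The discrepancy persists as $\alpha\to0$, so it is
not a transient effect. The reason is that a given set of links stays silent for
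$1/\alpha$ iterations with probability $e^{-\Theta(1/\alpha)}$, which is the same
scale as a barrier crossing. During such an outage, noise can carry a few agents
into another basin. This group can then recruit its neighbors in small batches,
with the gradient repairing the displacement that each batch causes. The price of
this growth depends on the boundary of the group rather than on its size.

\subsection{Related Works}

Network independence of the leading error term is known for constant stepsizes
\cite{chen2015,versini2026} and for diminishing stepsizes \cite{pu2022}. The
central limit theorem of \cite{morral2017} establishes it for random doubly
stochastic matrices. For nonconvex costs, \cite{lian2017,koloskova2020} match the
leading term of the centralized bound on the gradient norm, and
\cite{koloskova2020} allows random topologies. The work \cite{swenson2022} shows
that a two-time-scale version of DSGD avoids regular saddle points. In
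\cite{wang2026}, disagreement is deliberately maintained in order to favor flat
minima. These results describe typical behavior and do not give escape exponents.

For a single agent, escape times and long-run distributions are the subject of
the Freidlin--Wentzell theory \cite{freidlin2012}, developed for stochastic
approximation in \cite{dupuis1985} and for SGD in \cite{azizian2024}. We follow
its usual route from finite-horizon estimates to exit times. The work
\cite{berglund2007} treats bistable diffusions on a ring with a fixed coupling,
and finds that they cross the barrier together once the coupling is strong enough.
Growth from a small nucleus, and its connection with isoperimetry, is a classical
theme in lattice models \cite{bovier2015}. In our setting the coupling becomes
infinitely strong relative to the gradients as $\alpha\to0$, yet growth from a
nucleus can still dominate.

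The closest earlier work concerns linear detection and estimation over random
networks. Bajovi\'c et al.\ \cite{bajovic2011} showed that running consensus
attains the centralized error exponent when connectivity exceeds a threshold. The
work \cite{bajovic2013} related the large deviations of products of random
averaging matrices to a minimum cut; our cost of an outage comes from there. In
\cite{bajovic2024} the rate function of each node is bounded, and determined in
special cases. In those recursions the network average coincides with the
centralized statistic, so outages affect only the disagreement. In DSGD they also
move the average. Finally, we use the fact that symmetric averaging has bounded
total variation \cite{chazelle2011,hendrickx2013}, which we prove with the sorted
partial sums of \cite{hendrickx2013}.

\subsection{Main Contribution}

All results are proved under Assumptions \ref{asp:noise}--\ref{asp:domain}. The
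stepsize tends to zero with the network fixed, and any limit in $n$ is taken
afterwards.

First, we determine the exponent with which the network average escapes from a
neighborhood of a local minimizer (Theorem~\ref{thm:exponent}). The result covers
heterogeneous costs, constant stepsizes, and stepsizes of the form
$\theta/(k+K)$ used in \cite{pu2022}, with $K\to\infty$.

Second, for constant stepsizes, we show that network independence of the exponent
is governed by an expansion constant $h$ (Theorem~\ref{thm:expansion}). It holds
exactly if $h\ge h_2$. For identical costs with negative curvature on the
centralized escape path, it fails if $h\le h_1$. Neither threshold depends on $n$
or on the network.

Third, for identical costs with a second stable minimizer and independent link
failures, we find the order of the constant-stepsize exponent on rings and grids
(Theorem~\ref{thm:ring}). For scalar problems on rings we obtain its leading
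constant, which involves neither the barrier height nor the noise level. In the
same setting, stepsizes $\theta/(k+K)$ turn the linear speedup of the exponent
into a fractional power of $n$.

Finally, we exhibit a scalar problem with identical costs on which SGD and DSGD
settle at different minimizers (Theorem~\ref{thm:selection}). We are not aware of
earlier results of these types for DSGD.

\subsection{Notation}

A \emph{state} is a matrix $\mx\in\R^{n\times p}$ with rows $x_i^\T$. Its
\emph{mean} is $\ox=\frac1n\sum_ix_i$. The matrices $\nabla F(\mx)$, $\mg(k)$ and
$\bxi(k)$ have rows $\nabla f_i(x_i)^\T$, $g_i(k)^\T$ and $\xi_i(k)^\T$. Norms are
Euclidean or Frobenius, $\one$ is the all-ones vector, and $\cF(k)$ is the history
up to $\mx(k)$. The positive constants $c,C$ may change from line to line and
never depend on $\alpha$.

The agents are the vertices of a connected undirected graph $(\cN,\cE)$. At
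iteration $k$, a random set $\cE(k)\subseteq\cE$ of links is active.

\begin{assumption}\label{asp:network}
The sets $\cE(k)$ are i.i.d.\ and independent of the gradient noise. The events
$\cE(k)=\emptyset$ and $\cE(k)=\{e\}$, for each $e\in\cE$, have positive
probability. The mixing matrix $\mW(k)$ is determined by $\cE(k)$. It is symmetric
and stochastic with a positive diagonal, and for $i\ne j$ we have $w_{ij}(k)>0$ if
and only if $\{i,j\}\in\cE(k)$.
\end{assumption}

Examples are independent link failures with Metropolis weights, and pairwise
gossip \cite{boyd2006} with occasional idle iterations. For $S\subseteq\cN$, let
$\partial S$ be the set of links with exactly one end in $S$. Define the
\emph{outage cost} of $\cA\subseteq\cE$ and the \emph{expansion constant} by
\begin{equation}\label{eq:kappa}
\kappa(\cA):=-\ln\bP\big(\cE(k)\cap\cA=\emptyset\big),\qquad
h:=\min_{0<|S|\le n/2}\frac{\kappa(\partial S)}{|S|}.
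\end{equation}
The function $\kappa$ is finite, monotone, and positive on nonempty sets. If links
fail independently with probability $q\in(0,1)$, then
$\kappa(\cA)=|\cA|\ln(1/q)$, and $h$ is $\ln(1/q)$ times the edge expansion of the
graph.

The components of $(\cN,\cE\setminus\cA)$ are called \emph{clusters}. We write
$\mP_\cA$ for the orthogonal projection that averages within each cluster. Thus
$\mP_\emptyset=\one\one^\T/n$ and $\mP_\cE=\mI$.

Section~\ref{sec:dsgd} introduces the algorithm and the scenarios.
Section~\ref{sec:analysis} contains the probability estimates, and
Section~\ref{sec:main} the main theorems. Section~\ref{sec:examples} works out two
examples, and Section~\ref{sec:conclusions} concludes.

\section{Distributed Stochastic Gradient Descent}\label{sec:dsgd}

We study the iteration of \cite{pu2022} with a random mixing matrix:
\begin{equation}\label{eq:dsgd}
\mx(k+1)=\mW(k)\big(\mx(k)-\alpha_k\mg(k)\big),\qquad
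\alpha_k=\frac{\alpha}{1+\beta\alpha k}.
\end{equation}
The parameter $\beta\ge0$ is fixed. The choice $\beta=0$ gives a constant stepsize,
and $\beta=1/\theta$ gives $\alpha_k=\theta/(k+K)$ with $K=\theta/\alpha$. Since
$1/\alpha_{k+1}=1/\alpha_k+\beta$, the recursion from iteration $k$ onward has the
same form with $\alpha_k$ in place of $\alpha$. Let $t_k:=\sum_{j<k}\alpha_j$. As
long as $t_k$ stays bounded,
\begin{equation}\label{eq:clock}
\frac{\alpha}{\alpha_k}=\prod_{j<k}(1+\beta\alpha_j)
=e^{\beta t_k}\big(1+\mathcal{O}(\alpha)\big).
\end{equation}

\begin{assumption}\label{asp:costs}
Each $\nabla f_i$ is $L$-Lipschitz. There are $\mu,B>0$ such that
$\langle\nabla f_i(x),x\rangle\ge\mu\|x\|^2-B$ for all $i$ and $x$.
\end{assumption}

Call $a$ a \emph{stable minimizer} if $\langle\nabla f(x),x-a\rangle>0$ for all
$x\ne a$ near $a$. Every local minimizer with a positive definite Hessian is
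stable. The \emph{basin} of $a$ is the open set of points from which the gradient
flow $\dot z=-\nabla f(z)$ converges to $a$. The convergence is uniform on compact
subsets of the basin.

\begin{assumption}\label{asp:domain}
The point $a$ is a stable minimizer. The set $D$ is a bounded open neighborhood of
$a$, equal to the interior of its closure, and $\overline D$ lies in the basin of
$a$.
\end{assumption}

The \emph{escape time} is $\tau:=\inf\{k:\ox(k)\notin D\}$. We will describe it
through the following deterministic objects.

\begin{definition}\label{def:scenario}
A \emph{stage} consists of a finite product $\mM$ of possible values of $\mW(k)$, a
set $\cA\subseteq\cE$ of silent links, a duration $s\ge0$, and a continuous control
$\bu(\cdot)$ with values in $\R^{n\times p}$. It makes the current state $\bphi$
jump to $\mP_\cA\mM\bphi$, and then runs
\begin{equation}\label{eq:flow}
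\dot\bphi=\mP_\cA\big(-\nabla F(\bphi)+\sigma\bu\big)
\end{equation}
for time $s$. A \emph{scenario} $\Pi$ is a finite sequence of stages, and
$\Pi(\mx)$ is its final state when started at $\mx$. If its total duration is $T$,
its \emph{cost} is
\[
I(\Pi):=\int_0^Te^{\beta t}\Big(\tfrac12\|\bu(t)\|^2+\kappa(\cA(t))\Big)dt .
\]
The \emph{escape exponent} is
\begin{equation}\label{eq:Delta}
\Delta_\beta:=\inf\big\{I(\Pi):\text{ the mean of }\Pi(\one a^\T)
\text{ is not in }D\big\}.
\end{equation}
\end{definition}

We take $\mM=\mI$ unless stated otherwise. Jumps are nonexpansive and preserve the
mean, so $\ophi(t)$ is continuous. By Gronwall's inequality, $\mx\mapsto\Pi(\mx)$
is Lipschitz, and all states along a scenario are bounded in terms of $\|\mx\|$,
$T$ and $I(\Pi)$. Four kinds of stages will be used repeatedly.
\begin{itemize}
\item A \emph{free stage} has $\cA=\emptyset$ and $\bu=0$. All agents agree and
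follow the gradient flow of $f$, at no cost.
\item A \emph{merge} of a connected set $S$ has duration zero and silences all links
not inside $S$. It averages the agents of $S$, at no cost.
\item A \emph{short move} has $\cA=\cE$ and steers $\mx$ to $\my$ along a segment at
unit speed. For bounded states and times it costs $\mathcal{O}(\|\mx-\my\|)$.
\item A \emph{climb} has $\cA=\emptyset$ and $u_i=2\nabla f(\ophi)/\sigma$ for all
$i$. It runs the gradient flow backward. If $\beta=0$, its cost per agent is the
increase of
\[
V(x):=\frac{2}{\sigma^2}\big(f(x)-f(a)\big).
\]
\end{itemize}

\subsection{Preliminary Results}

The first lemma supplies Lyapunov functions for scenarios.

\begin{lemma}\label{lem:convex}
If $\psi:\R^p\to\R$ is convex, then $\sum_i\psi(\phi_i)$ does not increase at
jumps. During a stage, wherever $\psi$ is differentiable at the points $\phi_i$,
its derivative is
$\sum_i\langle\nabla\psi(\phi_i),-\nabla f_i(\phi_i)+\sigma u_i\rangle$.
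\end{lemma}
\begin{proof}
The first claim is Jensen's inequality for a doubly stochastic matrix. For the
second, the vectors $\nabla\psi(\phi_i)$ agree within each cluster, so $\mP_\cA$ can
be dropped from their inner product with \eqref{eq:flow}.
\end{proof}

The next lemma says that clusters reach agreement quickly.

\begin{lemma}\label{lem:mixing}
For every $\cA$, the matrix $\mP_\cA$ is a limit of finite products of possible
values of $\mW(k)$. If $\cE(k)\cap\cA=\emptyset$, then
$\mP_\cA\mW(k)=\mW(k)\mP_\cA=\mP_\cA$. Moreover, there is $\rho<1$ such that
\[
\bE\big[\|(\mW(k)-\mP_\cA)\mx\|^2\,\big|\,\cE(k)\cap\cA=\emptyset\big]
\le\rho^2\|(\mI-\mP_\cA)\mx\|^2\qquad\text{for all }\mx.
\]
\end{lemma}
\begin{proof}
If $\cE(k)$ misses $\cA$, then $\mW(k)$ is doubly stochastic on each cluster, which
gives the identities. The matrix for a single active link $\{i,j\}$ fixes $\mx$ if
$x_i=x_j$, and strictly reduces $\|\mx\|$ otherwise. If $\mx\ne0$ and
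$\mP_\cA\mx=0$, then $x_i\ne x_j$ for some link outside $\cA$. Compactness of the
unit sphere now gives $\rho<1$. It also shows that the product of the single-link
matrices outside $\cA$ is a strict contraction on the kernel of $\mP_\cA$. The
powers of this product therefore converge to $\mP_\cA$.
\end{proof}

The third lemma will limit how often links between distant agents can be active.

\begin{lemma}\label{lem:sorted}
There are $w_0>0$ and a Lipschitz function $\Phi$ on $\R^{n\times p}$ such that, for
all $\mx$ and all $\{i,j\}\in\cE(k)$,
\[
\Phi(\mx)-\Phi(\mW(k)\mx)\ge w_0\|x_i-x_j\| .
\]
\end{lemma}
\begin{proof}
Let $w_0$ be the smallest positive entry of the finitely many possible matrices,
and write $\mW=\mW(k)$. Suppose first that $p=1$ and $x_1\ge\cdots\ge x_n$. For
$m<n$, let $s_m$ denote the sum of the $m$ largest entries of a vector. For some
set $S$ of size $m$ we have $s_m(\mW\mx)=\sum_lc_lx_l$, where
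$c_l=\sum_{r\in S}w_{rl}\in[0,1]$ and $\sum_lc_l=m$. Hence
\[
s_m(\mx)-s_m(\mW\mx)\ge(x_m-x_{m+1})\sum_{l>m}c_l\ge0 .
\]
Let $\{i,j\}$ be active and $i\le m<j$. If $S$ contains some $l>m$, then
$c_l\ge w_{ll}\ge w_0$. Otherwise $S=\{1,\ldots,m\}$ and $c_j\ge w_{ij}\ge w_0$.
Summing over $m$ proves the claim with $\Phi=\sum_ms_m$. For general $p$, add these
functions over the columns.
\end{proof}

\section{Analysis}\label{sec:analysis}

In this section Assumptions \ref{asp:noise}--\ref{asp:costs} hold, and constants
may depend on the network. Each statement holds for all sufficiently small
$\alpha$, uniformly over initial states with $\|\mx(0)\|\le R$, where $R$ is
arbitrary and fixed.

\subsection{Uniform Bound}

We first confine the iterates over exponentially long horizons.

\begin{lemma}\label{lem:bounded}
For every $b>0$ there is $R'$ such that $\bP(\|\mx(k)\|>R')\le e^{-b/\alpha}$ for all
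$k\ge0$.
\end{lemma}
\begin{proof}
By Assumption~\ref{asp:costs},
$\|\mx-\alpha_k\nabla F(\mx)\|^2\le(1-\mu\alpha_k)\|\mx\|^2+C\alpha_k$. Let
$\gamma=\mu/(4\sigma^2)$ and $Z_k=\exp(\gamma\|\mx(k)\|^2/\alpha)$. Put
$s=2\gamma\sigma^2\alpha_k^2/\alpha\le\mu\alpha_k/2$. For deterministic $\my$,
\[
\bE\exp\Big(\frac\gamma\alpha\|\my-\alpha_k\sigma\bxi(k)\|^2\Big)
=(1-s)^{-np/2}\exp\Big(\frac{\gamma\|\my\|^2}{\alpha(1-s)}\Big).
\]
Mixing does not increase the norm, so
$\bE[Z_{k+1}\mid\cF(k)]\le e^{C\alpha_k/\alpha}Z_k^{1-\mu\alpha_k/2}$. Jensen's
inequality and induction give $\alpha\ln\bE Z_k\le\max\{\gamma R^2,2C/\mu\}$.
Markov's inequality finishes the proof.
\end{proof}

\subsection{Probability of a Scenario}

The next two lemmas show that the cost of a scenario is the correct probability
exponent. The first says that every scenario can be realized.

\begin{lemma}\label{lem:lower}
Let $\Pi$ be a scenario and $\eta>0$. There is a deterministic
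$N=\mathcal{O}(1/\alpha)$ such that
\[
\bP\big(\|\mx(N)-\Pi(\mx(0))\|\le\eta\big)\ge e^{-(I(\Pi)+\eta)/\alpha}.
\]
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. We define a new law $\bQ$, under which all link sets and noise
matrices remain independent, by going through the stages in order. For a stage
$(\mM,\cA,s,\bu)$, write $\mP=\mP_\cA$. First prescribe a fixed finite string of
link sets whose matrices multiply to within $\varepsilon$ of $\mP\mM$; it exists by
Lemma~\ref{lem:mixing}. Then take further iterations whose stepsizes add up to
$s+\mathcal{O}(\alpha)$. In these, condition $\cE(k)$ on missing $\cA$, and give
$\bxi(k)$ the mean $-\bu(t)$, where $t$ is the corresponding time in the stage. Let
$N$ be the total number of iterations used.

Each prescribed iteration contributes $\mathcal{O}(1)$ to the relative entropy. Each
of the others contributes $\kappa(\cA)+\frac12\|\bu(t)\|^2$. By \eqref{eq:clock},
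\[
\mathrm{KL}(\bQ\,\|\,\bP)=\big(I(\Pi)+o(1)\big)/\alpha .
\]

Under $\bQ$, Gronwall's inequality bounds $\mx(k)$ and $\mg(k)$ in $L^2$ for
$k\le N$. The prescribed iterations multiply the state by $\mP\mM$, up to an $L^2$
error $C\varepsilon+o(1)$. In the remaining iterations of the stage,
Lemma~\ref{lem:mixing} gives
\[
\|(\mI-\mP)\mx(k+1)\|_{L^2}\le\rho\|(\mI-\mP)\mx(k)\|_{L^2}+C\alpha,\qquad
\mP\mx(k+1)=\mP\mx(k)-\alpha_k\mP\mg(k).
\]
Thus $\|(\mI-\mP)\mx(k)\|_{L^2}$ stays below $C\varepsilon+o(1)$. The sequence
$\mP\mx(k)$ follows the Euler scheme of \eqref{eq:flow}, up to a drift error
$C\varepsilon+o(1)$ and a martingale of variance $\mathcal{O}(\alpha)$. Applying
Gronwall's inequality stage by stage, we obtain
$\|\mx(N)-\Pi(\mx(0))\|_{L^2}\le C\varepsilon+o(1)$, with $C$ independent of
$\varepsilon$.

The event $E$ in the statement therefore has $\bQ$-probability as close to one as we
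wish. The data processing inequality gives
$\bQ(E)\ln(1/\bP(E))\le\mathrm{KL}(\bQ\,\|\,\bP)+\ln2$, and the claim follows.
\end{proof}

The converse is less direct. An actual run has no exact clusters, and there are
exponentially many link sequences. We deal with both difficulties by finding a
length scale at which the approximate clusters change only rarely.

\begin{lemma}\label{lem:upper}
Let $T,b,\eta>0$. With probability at least $1-e^{-(b-\eta)/\alpha}$, the following
holds for every $N$ with $t_N\le T$. There is a scenario $\Pi$ with duration in
$[t_N-\eta,t_N]$ such that
\[
I(\Pi)\le b,\qquad\|\mx(N)-\Pi(\mx(0))\|\le\eta .
\]
\end{lemma}
\begin{proof}
There are $\mathcal{O}(1/\alpha)$ values of $N$. A union bound over them does not
affect the exponent, so we fix $N$. Let $\varepsilon\in(0,1)$ be small. The
constants $C$ below do not depend on $\varepsilon$.

\emph{Step 1: bounded variation.} By a Chernoff bound,
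$\sum_{k<N}\alpha_k\|\bxi(k)\|^2\le C$ outside an event of probability
$e^{-b/\alpha}$. We work where this bound holds. Gronwall's inequality then gives
$\|\mx(k)\|\le C$. By the Cauchy--Schwarz inequality, for any set $J$ of iterations
whose stepsizes add up to $s$,
\begin{equation}\label{eq:sqrt}
\sum_{k\in J}\alpha_k\big(\|\mg(k)\|+\|\bxi(k)\|\big)\le C\sqrt s .
\end{equation}
For $e=\{i,j\}$ let $d_e(k)=\|x_i(k)-x_j(k)\|$. Let $d(k)$ be the largest $d_e(k)$
over $e\in\cE(k)$, or zero if no link is active. Lemma~\ref{lem:sorted} gives
\[
w_0d(k)\le\Phi(\mx(k))-\Phi(\mx(k+1))+C\alpha_k\|\mg(k)\| .
\]
Also $\|\mx(k+1)-\mx(k)\|\le Cd(k)+\alpha_k\|\mg(k)\|$. Summing over $k$, we get
\begin{equation}\label{eq:variation}
\sum_{k<N}\Big(d(k)+\sum_{e\in\cE}|d_e(k+1)-d_e(k)|\Big)\le C_1
\end{equation}
for a constant $C_1$.

\emph{Step 2: choice of a scale.} For $\delta>0$ let
$\cA_\delta(k)=\{e:d_e(k)>\delta\}$. Let $\nu(\delta)$ count the iterations $k<N$ for
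which
\begin{equation}\label{eq:exceptional}
\cE(k)\cap\cA_\delta(k)\ne\emptyset\qquad\text{or}\qquad
\cA_\delta(k+1)\ne\cA_\delta(k).
\end{equation}
The first alternative requires $\delta<d(k)$. The second requires $\delta$ to lie
between $d_e(k)$ and $d_e(k+1)$ for some $e$. Hence
$\int_0^\infty\nu(\delta)\,d\delta\le C_1$ by \eqref{eq:variation}. Put
$\delta_0=\varepsilon^2e^{-2C_1/\varepsilon}$. Since
$\int_{\delta_0}^{\varepsilon^2}(\varepsilon/\delta)\,d\delta=2C_1$, some
$\delta\in[\delta_0,\varepsilon^2]$ satisfies $\delta\nu(\delta)\le\varepsilon$. Fix
such a $\delta$, which depends on the run.

Call iteration $k$ \emph{exceptional} if \eqref{eq:exceptional} holds or if
$(t_k,t_{k+1}]$ contains a multiple of $\varepsilon$. The other iterations form
maximal blocks $J_j$ of consecutive integers. Block $j$ starts at $k_j$ and has
duration $s_j=\sum_{k\in J_j}\alpha_k\le\varepsilon$. Throughout the block,
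including its final state, $\cA_\delta(k)$ equals a fixed set $\cA_j$. No link of
$\cA_j$ is active in the block. The total number $m$ of blocks and exceptional
iterations is at most $2(\nu(\delta)+T/\varepsilon)+1$. Consequently
\begin{equation}\label{eq:pieces}
m\delta\le C\varepsilon,\qquad m\le m_0,
\end{equation}
where $m_0$ is deterministic and does not depend on $\alpha$.

\emph{Step 3: the scenario.} Replace an exceptional iteration $k$ by a stage of
duration zero with $\mM=\mW(k)$ and $\cA=\cE$. Replace block $j$ by a stage with
silent set $\cA_j$, duration $s_j$, and constant control
\[
\bu_j=-\frac1{s_j}\sum_{k\in J_j}\alpha_k\bxi(k).
\]
The resulting scenario $\Pi$ has duration in $[t_N-m_0\alpha,t_N]$. By
\eqref{eq:sqrt} we have $\int\|\bu\|\,dt\le C$, so its states are bounded by $C$.

Let $\zeta$ be the distance between the scenario and the run before a given stage.
An exceptional iteration increases it by at most
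$\alpha_k\|\mg(k)\|\le C\sqrt\alpha$. In block $j$, write $\mP=\mP_{\cA_j}$. Links
outside $\cA_j$ have length at most $\delta$, so
\[
\|\mx(k)-\mP\mx(k)\|\le C\delta,\qquad
\mP\mx(k+1)=\mP\mx(k)-\alpha_k\mP\mg(k).
\]
By \eqref{eq:sqrt}, the run and the flow \eqref{eq:flow} each move by at most
$C\sqrt\varepsilon$ during the block. Their noise terms agree exactly at its end.
The distance after the block is therefore at most
$\zeta+C\delta+Ls_j(\zeta+C\sqrt\varepsilon)$. Using \eqref{eq:pieces},
\[
\|\mx(N)-\Pi(\mx(0))\|\le C\sqrt\varepsilon+Cm_0\sqrt\alpha .
\]
This is at most $\eta$ if $\varepsilon$, and then $\alpha$, are small.

\emph{Step 4: the cost.} A \emph{schedule} is a list of at most $m_0$ disjoint blocks
$J_j$ together with sets $\cA_j$. The number of schedules is polynomial in
$1/\alpha$. Fix a deterministic schedule. The entries of $\bu_j$ are independent
centered Gaussians with variance at most $\alpha_{k_j}/s_j$, and
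$s_j/\alpha_{k_j}\le|J_j|$. By \eqref{eq:clock}, the associated cost is at most
\[
(1+C\varepsilon)\,\alpha\sum_j\frac{s_j}{\alpha_{k_j}}
\Big(\kappa(\cA_j)+\tfrac12\|\bu_j\|^2\Big)
\le(1+C\varepsilon)\,\alpha\Big(A+\tfrac12X\Big).
\]
Here $A=\sum_j|J_j|\kappa(\cA_j)$, and $X$ is a chi-square variable with at most
$npm_0$ degrees of freedom, independent of the links. The links $\cA_j$ are silent
on $J_j$ for all $j$ with probability $e^{-A}$. Put
$b'=b/((1+C\varepsilon)\alpha)$. The probability that they are silent and that the
cost exceeds $b$ is at most
\[
e^{-A}\,e^{-(1-\varepsilon)(b'-A)}\,\bE e^{(1-\varepsilon)X/2}
\le\varepsilon^{-npm_0/2}e^{-(1-\varepsilon)b'} .
\]
Sum over all schedules and take $\varepsilon$ small.
\end{proof}

Taking $b$ small shows that DSGD follows the gradient flow with overwhelming
probability.

\begin{lemma}\label{lem:tracking}
Let $T,\eta>0$, and let $z(t)$ be the gradient flow of $f$ from $\ox(0)$. There is
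$c>0$ such that, with probability at least $1-e^{-c/\alpha}$,
\[
\|\ox(k)-z(t_k)\|\le\eta\ \text{ if }t_k\le T,\qquad
\|\mx(k)-\one\ox(k)^\T\|\le\eta\ \text{ if }1\le t_k\le T .
\]
\end{lemma}
\begin{proof}
Consider a scenario of duration at most $T$ and cost at most $b\le1$. It has
$\cA\ne\emptyset$ for a total time at most $Cb$, and $\int\|\bu\|\,dt\le C\sqrt b$.
When $\cA=\emptyset$, its mean has velocity $-\nabla f(\ophi)+\sigma\overline u$. By
Gronwall's inequality, $\|\ophi(t)-z(t)\|\le C\sqrt b$.

The disagreement $\|\bphi-\one\ophi^\T\|$ vanishes when $\cA=\emptyset$ and does not
increase at jumps. Otherwise it grows at rate at most $C+\sigma\|\bu\|$. If the
duration exceeds $Cb$, the final disagreement is therefore at most $C\sqrt b$. Now
apply Lemma~\ref{lem:upper} with a small $b$ and accuracy $b/2$.
\end{proof}

\section{Main Results}\label{sec:main}

We now show that \eqref{eq:Delta} is the exact escape exponent. We then compare it
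with the centralized exponent and evaluate it on rings and grids.

Let $\cB_r=\{\mx:\|\mx-\one a^\T\|\le r\}$. Given $r>0$, choose $T_0\ge1$ so that
every gradient trajectory from $\overline D$ is within $r/(2\sqrt n)$ of $a$ from
time $T_0$ on. Let $k^+$ be the first index with $t_{k^+}\ge t_k+T_0$. By
Lemma~\ref{lem:tracking}, for every $R'$ there is $c>0$ such that, for small
$\alpha$,
\begin{equation}\label{eq:return}
\bP\big(\mx(k^+)\notin\cB_r\mid\cF(k)\big)\le e^{-c/\alpha_k}
\qquad\text{if }\|\mx(k)\|\le R'\text{ and }\ox(k)\in D.
\end{equation}

\begin{theorem}[Escape Exponent]\label{thm:exponent}
Let Assumptions \ref{asp:noise}--\ref{asp:domain} hold, let $\mx(0)=\one a^\T$, and
let $\alpha\to0$.
\begin{enumerate}
\item[(a)] If $\beta=0$, then $\alpha\ln\tau\to\Delta_0$ in probability.
\item[(b)] If $\beta>0$, then $\alpha\ln\bP(\tau<\infty)\to-\Delta_\beta$.
\end{enumerate}
\end{theorem}
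\begin{proof}
Write $\Delta=\Delta_\beta$ and fix $\eta>0$. Every point outside $D$ is a limit of
points outside $\overline D$. By appending a short move, we obtain a scenario
$\Pi_*$ of cost at most $\Delta+\eta$ that takes $\one a^\T$ to a state with mean
outside $\overline D$.

\emph{(a), upper bound.} Precede $\Pi_*$ by a long free stage. By continuity, the
combined scenario takes every state with mean in $D$ to a state whose mean is at
least a fixed positive distance from $D$. Choose $R'$ by Lemma~\ref{lem:bounded}
with $b=\Delta+4\eta$. By Lemma~\ref{lem:lower}, from any state with
$\|\mx\|\le R'$ and $\ox\in D$, the mean leaves $D$ within $\mathcal{O}(1/\alpha)$
iterations with probability at least $e^{-(\Delta+2\eta)/\alpha}$. For
$k_*=e^{(\Delta+3\eta)/\alpha}$, the Markov property gives
\[
\bP(\tau>k_*)\le(k_*+1)e^{-b/\alpha}
+\big(1-e^{-(\Delta+2\eta)/\alpha}\big)^{\lfloor c\alpha k_*\rfloor}\to0 .
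\]

\emph{(a), lower bound.} We may assume $\Delta>5\eta$. Choose $r$ so small that
every state in $\cB_r$ has mean in $D$ and can be reached from $\one a^\T$ by a short
move of cost at most $\eta$. We prove
\begin{equation}\label{eq:stay}
\bP\big(\tau\le e^{(\Delta-5\eta)/\alpha}\big)\to0
\qquad\text{uniformly over }\mx(0)\in\cB_r .
\end{equation}
Take $R'$ from Lemma~\ref{lem:bounded} with $b=\Delta$, and then $c$ from
\eqref{eq:return}. Let $N_0=\lceil T_0/\alpha\rceil$, and fix an integer $j$ with
$jc\ge\Delta$.

From a state in $\cB_r$, the mean leaves $D$ within $jN_0$ iterations with
probability at most $e^{-(\Delta-4\eta)/\alpha}$. To see this, apply
Lemma~\ref{lem:upper} with $b=\Delta-3\eta$ and a small accuracy. A scenario of cost
at most $b$ that approximated an escaping run could be completed by a short move at
each end. The result would be admissible in \eqref{eq:Delta} with cost at most
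$\Delta-\eta$, which is impossible.

Now let $k$ be the last iteration before $\tau$ with $\mx(k)\in\cB_r$. Either
$\tau\le k+jN_0$, or the states at $k+N_0,\ldots,k+jN_0$ all lie outside $\cB_r$ and
have means in $D$. For a fixed $k$, and while the norm stays below $R'$, the second
alternative has probability at most $e^{-jc/\alpha}$ by \eqref{eq:return}. A union
bound over $k$ yields, for any $k_*$,
\[
\bP(\tau\le k_*)\le(k_*+1)\big(e^{-(\Delta-4\eta)/\alpha}+2e^{-\Delta/\alpha}\big).
\]
This proves \eqref{eq:stay}.

\emph{(b).} Lemma~\ref{lem:lower} applied to $\Pi_*$ gives
$\bP(\tau<\infty)\ge e^{-(\Delta+2\eta)/\alpha}$.

For the converse, choose $r$ so that gradient trajectories started within $r$ of $a$
keep a fixed positive distance from $\partial D$. Take $R'$ from
Lemma~\ref{lem:bounded} with $b=\Delta+1$, large enough to cover $\cB_r$. By
Lemma~\ref{lem:tracking} we can choose $c$ in \eqref{eq:return} so that, when
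$\mx(k)\in\cB_r$, the same bound also covers an exit from $D$ during $[k,k^+]$.

Fix $T$ with $ce^{\beta T}>\Delta+1$. Let $k_0$ be the first index with
$t_{k_0}\ge T$, and put $k_{j+1}=k_j^+$. Lemma~\ref{lem:upper}, with a final short
move as above, gives $\bP(\tau\le k_1)\le e^{-(\Delta-\eta)/\alpha}$. If
$k_1<\tau<\infty$, then either $\|\mx(k_0)\|>R'$, or there is a first window
$[k_j,k_{j+1}]$ in which the event bounded in \eqref{eq:return} occurs. Since
$1/\alpha_k$ grows by $\beta$ per iteration, \eqref{eq:clock} gives
\[
\bP(k_1<\tau<\infty)\le e^{-(\Delta+1)/\alpha}
+\frac{e^{-c/\alpha_{k_0}}}{1-e^{-c\beta}}=\mathcal{O}(e^{-\Delta/\alpha}).
\qedhere
\]
\end{proof}

The same estimates locate the iterates in the long run. With $\beta=0$, say that a
method \emph{settles at} $a$ if, for every initial state and every $\varepsilon>0$,
\[
\lim_{\alpha\to0}\ \liminf_{k\to\infty}\
\bP\Big(\max_i\|x_i(k)-a\|\le\varepsilon\Big)=1 .
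\]

\begin{corollary}\label{cor:settle}
Let Assumptions \ref{asp:noise}--\ref{asp:domain} hold and $\beta=0$. Suppose there
is $\Gamma<\Delta_0$ such that every state can be taken to a state with mean in the
basin of $a$ by a scenario of cost at most $\Gamma$. Then DSGD settles at $a$.
\end{corollary}
\begin{proof}
Choose $\eta>0$ with $\Gamma+7\eta<\Delta_0$, and take $r$ as in \eqref{eq:stay}.
Take $R'$ from Lemma~\ref{lem:bounded} with $b=\Delta_0$. After appending a free
stage, each of the given scenarios ends in the interior of $\cB_{r/2}$. By
continuity and compactness, finitely many of them serve all states with
$\|\mx\|\le R'$.

Let $k_*=\lceil e^{(\Gamma+2\eta)/\alpha}\rceil$. The following statements hold with
probability $1-o(1)$, uniformly in $k$. As in the upper bound of
Theorem~\ref{thm:exponent}(a), the run visits $\cB_r$ during $[k,k+k_*]$. By the
strong Markov property and \eqref{eq:stay}, it then has $\ox(k+k_*)\in D$. By
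Lemma~\ref{lem:bounded} and \eqref{eq:return} with radius $\varepsilon$, it lies in
$\cB_\varepsilon$ at iteration $(k+k_*)^+$. Every sufficiently large iteration is of
this form.
\end{proof}

\subsection{Comparison with Centralized Implementation}

Centralized SGD averages $n$ noisy gradients taken at a common point:
\begin{equation}\label{eq:sgd}
x(k+1)=x(k)-\alpha_k\Big(\nabla f(x(k))+\frac\sigma n\sum_{i=1}^n\xi_i(k)\Big).
\end{equation}
This is \eqref{eq:dsgd} for one agent with noise level $\sigma/\sqrt n$, so
Theorem~\ref{thm:exponent} and Corollary~\ref{cor:settle} apply to it. Its exponent
$\Delta^c_\beta$ is the infimum \eqref{eq:Delta} restricted to $\cA=\emptyset$ and
equal controls $u_i$. Hence $\Delta_\beta\le\Delta_\beta^c$, and $\Delta_\beta^c$ is
proportional to $n$ for fixed $f$. Moreover,
\begin{equation}\label{eq:central}
\Delta_\beta^c\ge\Delta_0^c=nH,\qquad H:=\min_{x\in\partial D}V(x)>0 .
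\end{equation}
This formula is classical \cite{freidlin2012}. A climb to a minimizer of $V$ on
$\partial D$ gives the upper bound, and identity \eqref{eq:identity} below with
$e=0$ gives the lower bound.

\begin{theorem}[Expansion Criterion]\label{thm:expansion}
Let Assumptions \ref{asp:noise}--\ref{asp:domain} hold, with $n\ge2$ and $\beta=0$.
\begin{enumerate}
\item[(a)] There is $h_2$, depending only on $f,D,\sigma,L,\mu,B$, such that
$h\ge h_2$ implies $\Delta_0=\Delta_0^c$.
\item[(b)] Let $f_i=f$ for all $i$. Suppose the gradient trajectory from some
minimizer $y_*$ of $f$ on $\partial D$ contains a point $y$ near which $f$ is twice
continuously differentiable, and that $\nabla^2f(y)$ has a negative eigenvalue. Then
there is $h_1>0$, depending only on $f,D,\sigma$, such that $h\le h_1$ implies
$\Delta_0<\Delta_0^c$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(a).} Take an admissible scenario and stop it when its mean first reaches
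$\partial D$. Put
\[
w=\nabla f(\ophi),\qquad v_i=u_i-\frac2\sigma w,\qquad
e=\sum_i\big(\nabla f_i(\phi_i)-\nabla f_i(\ophi)\big).
\]
The mean has velocity $-w-e/n+\sigma\overline u$. Expanding the square gives
\begin{equation}\label{eq:identity}
\tfrac12\|\bu\|^2=n\frac{d}{dt}V(\ophi)+\tfrac12\|\bv\|^2
+\frac2{\sigma^2}\langle w,e\rangle .
\end{equation}
We show that the last term is paid for by $\frac12\|\bv\|^2$ and the outage cost.

Let $G=\max_{\overline D}\|\nabla f\|$. Choose $R\ge\max\{1,(B+2G)/\mu\}$ so that $D$
lies in the ball of radius $R$ about the origin. For $\|x\|\ge R$,
\[
\big\langle\nabla f_i(x)-2w,\,x/\|x\|\big\rangle\ge\mu(\|x\|-R).
\]
Let $\Psi=\sum_i(\|\phi_i\|-R)_+^2$. By Lemma~\ref{lem:convex}, $\Psi$ does not
increase at jumps, and
\[
\dot\Psi\le-2\mu\Psi+2\sigma\sqrt\Psi\,\|\bv\|
\le-\mu\Psi+\frac{\sigma^2}{\mu}\|\bv\|^2 .
\]
Since $\Psi$ starts at zero,
\begin{equation}\label{eq:Psi}
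\frac{\mu^2}{2\sigma^2}\int\Psi\,dt\le\frac12\int\|\bv\|^2dt .
\end{equation}

Let $Z$ be the set of agents outside a largest cluster. The deviations
$\phi_i-\ophi$ add up to zero and are equal outside $Z$. Therefore
\[
\|e\|\le2L\sum_{i\in Z}\|\phi_i-\ophi\|\le2L\big(2R|Z|+\sqrt{|Z|\Psi}\big).
\]
By Young's inequality,
\begin{equation}\label{eq:error}
\frac2{\sigma^2}|\langle w,e\rangle|\le C_2|Z|+\frac{\mu^2}{2\sigma^2}\Psi,
\end{equation}
where $C_2$ depends only on $G,L,R,\mu,\sigma$.

Next we bound $|Z|$. Any union $S$ of clusters has $\partial S\subseteq\cA$, so
$\kappa(\cA)\ge h|S|$ if $|S|\le n/2$. If $|Z|\le n/2$, take $S=Z$. Otherwise all
clusters have fewer than $n/2$ agents, and some union of them has size between $n/4$
and $n/2$. In both cases $|Z|\le4\kappa(\cA)/h$. Combining this with
\eqref{eq:identity}--\eqref{eq:error}, the cost is at least
\[
nH+\Big(1-\frac{4C_2}{h}\Big)\int\kappa(\cA)\,dt .
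\]
Take $h_2=4C_2$.

\emph{(b).} Let $S$ attain the minimum in \eqref{eq:kappa}, and let $s=|S|$. Choose a
unit vector $v$ and $\varepsilon,\gamma>0$ such that the segment
$y+[-\varepsilon,\varepsilon]v$ lies in the basin of $a$, and the second derivative
of $V$ along it is at most $-\gamma$. Put
\[
y_1=y+(1-s/n)\varepsilon v,\qquad y_2=y-(s/n)\varepsilon v .
\]
Then $sy_1+(n-s)y_2=ny$. Since $s\le n/2$, Taylor's formula gives
\begin{equation}\label{eq:concave}
sV(y_1)+(n-s)V(y_2)\le nV(y)-\gamma\varepsilon^2s/4 .
\end{equation}
Let $z_1,z_2$ be the gradient trajectories from $y_1,y_2$. They converge to $a$
uniformly in $s$ and $n$.

Fix $T$ and consider the following scenario. A short move of arbitrarily small cost
places all agents on $z_2$, close to $a$. They climb together to $z_2(T+1)$. The links
$\partial S$ are then silent for time $T+1$. During that time the agents outside $S$
continue backward along $z_2$ to $y_2$. The agents of $S$ move along a segment to
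$z_1(T)$ in one time unit, and then follow $z_1$ backward to $y_1$. Finally all
agents merge at $y$ and climb to $y_*$.

Since $f_i=f$, following a gradient trajectory backward costs each agent the increase
of $V$. The control cost of an agent of $S$ until it reaches $z_1(T)$ is at most some
$\eta_T$, where $\eta_T\to0$ as $T\to\infty$, uniformly in $s$ and $n$. By
\eqref{eq:concave},
\begin{align*}
\Delta_0&\le s\big(\eta_T+V(y_1)\big)+(n-s)V(y_2)+hs(T+1)+n\big(H-V(y)\big)\\
&\le nH-s\big(\gamma\varepsilon^2/4-\eta_T-h(T+1)\big).
\end{align*}
Choose $T$ with $\eta_T\le\gamma\varepsilon^2/12$, and set
$h_1=\gamma\varepsilon^2/(12(T+1))$.
\end{proof}

\begin{remark}
For a twice continuously differentiable $f$, the hypothesis of part (b) holds whenever
$y_*$ is close enough to a strict saddle point. Some such hypothesis is needed. If
$f_i=f$ is convex, Lemma~\ref{lem:convex} shows that $\sum_iV(\phi_i)$ grows at rate
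at most $\frac12\|\bu\|^2$. This sum is at least $nV(\ophi)$, so
$\Delta_0=\Delta_0^c$ on every network.
\end{remark}

\begin{remark}
On a family of expander graphs, part (a) applies for all $n$ once the failure
probability $q$ is below a fixed level. On rings and grids with fixed $q$ we have
$h\to0$. If at most one link is active per iteration, then some agent communicates
with probability at most $2/n$. In that case $h\le-\ln(1-2/n)$ for $n\ge3$, even on
the complete graph.
\end{remark}

\subsection{Rings and Grids}

We next measure how much of the exponent is lost. Let $f_i=f$ for all $i$, and
suppose that $f$ has a second stable minimizer $a'\ne a$. Define
\begin{equation}\label{eq:lambda}
\lambda(a):=\sup_{x\ne a}\frac{\langle-\nabla f(x),x-a\rangle}{\|x-a\|^2}.
\end{equation}
This is the largest relative speed at which the gradient flow moves away from $a$.
The quotient is negative near $a$ and for large $x$. It is positive at points of the
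open segment from $a$ to $a'$ that are close to $a'$. Hence $\lambda(a)$ is positive
and the supremum is attained.

The following lemma limits the growth of a displaced group of agents.

\begin{lemma}\label{lem:growth}
For every $\lambda'>\lambda(a)$ there are $r,c_1,C_3>0$, independent of the network,
with the following property. Along any scenario, let
\[
Y=\sum_i(\|\phi_i-a\|-r)_+,\qquad U=\{i:\|\phi_i-a\|>r\}.
\]
Then $Y$ does not increase at jumps, and $Y\ge c_1n$ whenever $\ophi\notin D$. At
almost every time with $Y\le c_1n$,
\begin{equation}\label{eq:growth}
\dot Y\le C_3\|\bu\|^2+
\begin{cases}\lambda'Y&\text{if }c_1Y\le|U|\le n/2,\\0&\text{otherwise.}\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Let $\varrho(x)=\langle-\nabla f(x),x-a\rangle/\|x-a\|$. Choose $r_0$ so that the
closed ball of radius $r_0$ about $a$ lies in $D$, and $\varrho<0$ on this ball away
from $a$. Take $r<r_0/2$ with $\lambda'r<(\lambda'-\lambda(a))r_0$. There are
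$c_0,C_0>0$ such that, for $\|x-a\|\ge r$,
\[
\varrho(x)\le\lambda'(\|x-a\|-r)-2c_0,\qquad
\varrho(x)\le C_0-\frac\mu2(\|x-a\|-r).
\]
The first bound follows from compactness when $\|x-a\|\le r_0$, and from
\eqref{eq:lambda} otherwise. The second follows from Assumption~\ref{asp:costs}.

Each term of $Y$ has derivative zero almost everywhere on the set of times where it
vanishes. For the terms in $U$, we compute as in Lemma~\ref{lem:convex} and use
$\sigma\|u_i\|\le c_0+C_3\|u_i\|^2$ with $C_3=\sigma^2/(4c_0)$. This gives
\[
\dot Y\le C_3\|\bu\|^2
+\min\Big\{\lambda'Y-c_0|U|,\ (C_0+c_0)|U|-\frac\mu2Y\Big\}.
\]
Set $c_1=\min\{r_0/2,\ c_0/(2\lambda'),\ \mu/(2C_0+2c_0)\}$. If $Y\le c_1n$, the
minimum can be positive only when $c_1Y\le|U|\le n/2$. Finally, $\ophi\notin D$
implies $Y\ge n(r_0-r)\ge c_1n$ by Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm:ring}
Let Assumptions \ref{asp:noise}--\ref{asp:domain} hold. Suppose $f_i=f$ for all $i$,
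$f$ has a stable minimizer $a'\ne a$, and links fail independently with probability
$q\in(0,1)$. Keep $f,D,\sigma,q$ fixed and let $n\to\infty$.
\begin{enumerate}
\item[(a)] On the ring, $\Delta_0=\Theta(\ln n)$. On the grid
$\{1,\ldots,n^{1/d}\}^d$ with fixed $d\ge2$, $\Delta_0=\Theta(n^{1-1/d})$.
\item[(b)] If $p=1$, then on the ring, for every fixed $\theta>0$,
\[
\Delta_0=\Big(\frac{2\ln(1/q)}{\lambda(a)}+o(1)\Big)\ln n,\qquad
\Delta_{1/\theta}=n^{\frac{1}{1+\theta\lambda(a)}+o(1)} .
\]
\end{enumerate}
In each case the centralized exponent is $\Theta(n)$.
\end{theorem}
\begin{proof}
Write $\ell=\ln(1/q)$ and $\lambda=\lambda(a)$. Constants in this proof do not depend
on $n$.

\emph{Lower bounds.} Every nonempty $S$ with $m\le|S|\le n/2$ satisfies
$\kappa(\partial S)\ge\chi(m)$, where $\chi(m)=2\ell$ on the ring and
$\chi(m)=\ell m^{1-1/d}$ on the grid. For the grid we use the inequality of
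Bollob\'as and Leader \cite{bollobas1991}: if $|S|\le n/2$, then
\[
|\partial S|\ge\min_{1\le j\le d}j\,|S|^{1-1/j}n^{1/j-1/d}\ge|S|^{1-1/d}.
\]
Fix $\lambda'>\lambda$ and apply Lemma~\ref{lem:growth} to an admissible scenario,
stopped when $Y$ first reaches $c_1n$. The set $U$ is a union of clusters, so
$\kappa(\cA)\ge\kappa(\partial U)$. Put
\[
\omega(y)=\min\Big\{\frac1{2C_3},\ \frac{\chi(c_1y)}{\lambda'y}\Big\}.
\]
Then \eqref{eq:growth} gives $\omega(Y)\dot Y\le\frac12\|\bu\|^2+\kappa(\cA)$. Since
$Y$ starts at zero and never jumps upward,
\[
\Delta_0\ge\int_0^{c_1n}\omega(y)\,dy .
\]
The integral is $(2\ell/\lambda')\ln n-\mathcal{O}(1)$ on the ring and
$\Omega(n^{1-1/d})$ on the grid.

For $\beta=1/\theta$ on the ring, let $I$ be the cost of the stopped scenario, and let
$s$ be the total time during which $\kappa(\cA)\ge2\ell$. Then
$I\ge2\ell(e^{\beta s}-1)/\beta$. Gronwall's inequality in \eqref{eq:growth} gives
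\[
c_1n\le2C_3Ie^{\lambda's}
\le2C_3I\Big(1+\frac{\beta I}{2\ell}\Big)^{\theta\lambda'} .
\]
Hence $I=\Omega(n^{1/(1+\theta\lambda')})$. Letting $\lambda'\downarrow\lambda$ gives
the lower bounds in (b).

\emph{Upper bounds in (a).} Choose connected sets $S_1\subset\cdots\subset S_n$ with
$|S_m|=m$. On the ring take arcs, so that $|\partial S_m|\le2$. On the grid, order the
vertices by their largest coordinate and break ties by the sum of the coordinates.
Each initial segment is connected and lies between two consecutive cubes, so
$|\partial S_m|=\mathcal{O}(m^{1-1/d})$.

Choose $r',T_1>0$ so that the closed ball of radius $2r'$ about $a'$ lies in the basin
of $a'$, and the gradient flow maps it into the ball of radius $r'$ in time $T_1$. Put
\[
\varepsilon=\frac{r'}{\|a-a'\|+r'},\qquad m_1=\lceil1/\varepsilon\rceil,\qquad
m_{j+1}=\min\{n,\lfloor(1+\varepsilon)m_j\rfloor\}.
\]
Silence $\partial S_{m_1}$ and steer $S_{m_1}$ from $a$ to $a'$ in one time unit, at
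cost $\mathcal{O}(1)$. No control is used afterwards.

Suppose the agents of $S_{m_j}$ share a value within $r'$ of $a'$, and all others are
at $a$. Merge $S_{m_{j+1}}$. Its common value is within $2r'$ of $a'$. Then silence
$\partial S_{m_{j+1}}$ for time $T_1$. The value returns to within $r'$ of $a'$, and the
other agents stay at $a$. When $m_j=n$, the mean is outside $D$. The total cost is
\[
\mathcal{O}(1)+T_1\ell\sum_j|\partial S_{m_j}| .
\]
The sizes $m_j$ grow geometrically, so this is $\mathcal{O}(\ln n)$ on the ring and
$\mathcal{O}(n^{1-1/d})$ on the grid.

\emph{Upper bounds in (b).} Let $x^\dagger$ attain \eqref{eq:lambda}, so that
$-f'(x^\dagger)=\lambda(x^\dagger-a)$. Scalar gradient trajectories are monotone, so
$x^\dagger$ is not in the basin of $a$.

Suppose an arc of $m<n$ agents is at $x^\dagger$ and all others are at $a$. Silence the
two boundary links and use no control. If $m$ exceeds a suitable constant, the arc
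reaches $a+(1+1/m)(x^\dagger-a)$ after time
\[
\frac1{\lambda m}+\mathcal{O}\Big(\frac1{m^2}\Big).
\]
Merging it with one neighbor puts an arc of $m+1$ agents exactly at $x^\dagger$.
Repeating this brings all agents to $x^\dagger$ in time
$\lambda^{-1}\ln(n/m)+\mathcal{O}(1)$. The initial arc can be steered to $x^\dagger$ in
one time unit at cost $\mathcal{O}(m)$.

For $\beta=0$, a constant $m$ gives total cost $(2\ell/\lambda)\ln n+\mathcal{O}(1)$.
For $\beta=1/\theta$, the total cost is
$\mathcal{O}\big(m+(n/m)^{1/(\theta\lambda)}\big)$, and we take
$m=\lceil n^{1/(1+\theta\lambda)}\rceil$.
\end{proof}

\section{Examples}\label{sec:examples}

The events in question are exponentially rare, so we treat both examples
analytically.

\subsection{A Double Well with Identical Costs}

By \eqref{eq:central}, SGD ranks two adjacent wells by their depth. By
Theorem~\ref{thm:ring}(b), DSGD on a long ring ranks them by $\lambda$. The two
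rankings can disagree.

\begin{theorem}[Selection of a Minimizer]\label{thm:selection}
Let Assumptions \ref{asp:noise}--\ref{asp:costs} hold, with $p=1$, $\beta=0$ and
$f_i=f$ for all $i$. Suppose $f$ has exactly three critical points $a<y<a'$, where $a$
and $a'$ are stable minimizers, and
\[
f(a)<f(a'),\qquad\lambda(a)>\lambda(a').
\]
\begin{enumerate}
\item[(a)] Centralized SGD settles at the global minimizer $a$ for every $n$. So does
DSGD on every network with $h\ge h_2$, where $h_2$ depends only on $f$ and $\sigma$.
\item[(b)] For every $q\in(0,1)$ there is $n_0$ such that DSGD settles at $a'$ on
every ring of $n\ge n_0$ agents whose links fail independently with probability $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
The basins of $a$ and $a'$ are $(-\infty,y)$ and $(y,\infty)$. A state with mean $y$
can be taken into either basin by a short move of arbitrarily small cost.

(a) Choose an interval $D$ about $a$, with closure in $(-\infty,y)$, such that
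\[
\min_{\partial D}f-f(a)>f(y)-f(a').
\]
By \eqref{eq:central} and Theorem~\ref{thm:expansion}(a), both methods have exponent
$nH$ for this $D$. From a state with mean above $y$, use a free stage to approach $a'$
and a short move to a point just below $a'$. Then climb to a point close to $y$, and
cross $y$ by another short move. The cost is arbitrarily close to
$2n(f(y)-f(a'))/\sigma^2$, which is less than $nH$. Corollary~\ref{cor:settle}
applies.

(b) The gradient flow moves away from $a$ only on $(y,a')$, so the point $x^\dagger$
that attains $\lambda(a)$ lies in the basin of $a'$. From a state with mean below $y$,
use a free stage and a short move to reach $\one a$. Then use the scenario from the
proof of Theorem~\ref{thm:ring}(b). Thus every state can be taken into the basin of
$a'$ at cost at most
\[
\Gamma=\frac{2\ln(1/q)}{\lambda(a)}\ln n+\mathcal{O}(1).
\]
By Theorem~\ref{thm:ring}(b), the escape exponent of a fixed small interval about $a'$
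is $\big(2\ln(1/q)/\lambda(a')+o(1)\big)\ln n$. This exceeds $\Gamma$ for large $n$.
Apply Corollary~\ref{cor:settle} at $a'$.
\end{proof}

For a concrete instance, let $f'$ be the piecewise linear function through
\[
(-8,0),\quad(-7,1),\quad(0,0),\quad(1,-2),\quad(2,0),
\]
with its first and last pieces extended to infinity. Then $a=-8$, $y=0$, $a'=2$, and
\[
f(y)-f(a)=4,\qquad f(y)-f(a')=2,\qquad\lambda(a)=\tfrac29,\qquad\lambda(a')=\tfrac19 .
\]
On a long ring, the exponent of DSGD is $(9+o(1))\ln(1/q)\ln n$ at $a$ and
$(18+o(1))\ln(1/q)\ln n$ at $a'$. Each agent working alone would settle at the global
minimizer. Together, the agents settle at $a'$, which has both the higher value and the
larger curvature.

\subsection{Strongly Convex Quadratics}

With heterogeneous costs, the exponent can depend on the network even for strongly
convex problems. Take a ring with an even number $n\ge4$ of agents, whose links fail
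independently with probability $q$. Let $f_i(x)=\frac12(x-3)^2$ on an arc of $n/2$
agents, and $f_i(x)=\frac32(x+1)^2$ on the other arc. Then $f(x)=x^2$ up to a constant.
For $a=0$ and $D=(-\frac12,\frac12)$, \eqref{eq:central} gives
$\Delta^c_\beta\ge n/(2\sigma^2)$.

Now silence the two links between the arcs and use no control. The mean at time $t$ is
\[
\tfrac32(1-e^{-t})-\tfrac12(1-e^{-3t}),
\]
which exceeds $\frac12$ at $t=2$. Hence $\Delta_\beta\le4e^{2\beta}\ln(1/q)$ for every
$n$. The escape exponent stays bounded as agents are added.

\section{Conclusions}\label{sec:conclusions}

For additive Gaussian noise and i.i.d.\ symmetric mixing as in
Assumption~\ref{asp:network}, we determined the exact escape exponent of DSGD. With a
constant stepsize, sufficient expansion makes it equal to the centralized exponent. On
poorly expanding networks it can be of smaller order, and DSGD can settle at a worse
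minimizer than SGD even when all costs are identical. These results concern rare events
and exponentially long horizons, so they are compatible with the known mean-square forms
of network independence.

Several questions remain open. The thresholds in Theorem~\ref{thm:expansion} agree only
up to a factor that depends on the problem, and the leading constant on rings is
identified only for $p=1$. We also do not quantify how small the stepsize must be for a
given network, or treat state-dependent sampling noise.

\end{document}
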